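# On Weighted Rectangle Packing into Many Bins: Ratios Below 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider packing a maximum-weight subset of a list of rectangles, without rotations, into k identical rectangular bins. For every k above an absolute constant, we give a randomized polynomial-time algorithm whose expected weight is at least OPT/1.312. The sizes, the weights and their bit lengths are unrestricted. The main step is a rounding theorem: rectangles whose sides are bounded below can be enlarged to a constant number of sizes at an asymptotic cost of 7/5 + ε in the number of bins. As an application, we obtain a randomized polynomial-time algorithm for two-dimensional bin packing without rotations that uses at most 1.3328·OPT + O(1) bins in expectation. The best previous asymptotic ratio was 1.406.

**Keywords:** Rectangle packing, multiple knapsack, bin packing, approximation algorithms

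## Introduction

An instance of the *k-bin problem* consists of k identical rectangular bins and a list L of n rectangles with positive weights. Scaling the axes turns the bins into unit squares. A packing places some of the rectangles inside the bins, axis-parallel, unrotated and with disjoint interiors. We look for a packing of maximum weight. The number k is part of the input. The standard example is the placement of advertisements on k pages.

**Related results.** For one bin, the ratio 2 + ε of [Jansen and Zhang, 2004] has been brought below 2 [Gálvez et al., 2017; Kar et al., 2026a]. If the bin is much taller than every rectangle, there is an approximation scheme [Fishkin et al., 2004]. That paper also obtains the ratio 2 + ε for k bins. For large k it packs one tall bin and cuts it into k pieces, which may destroy half of the weight. We know of no published improvement for this problem.

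In *two-dimensional bin packing*, all rectangles must be packed into as few bins as possible. There is no asymptotic approximation scheme unless P = NP [Bansal et al., 2006]. Rounding to a constant number of sizes gives the asymptotic ratio 3/2 + ε [Jansen and Prädel, 2016]. Together with the Round-and-Approx method of [Bansal et al., 2009], this gives 1 + ln(3/2) + ε < 1.406 [Bansal and Khan, 2014], which is still the best published bound; see [Kar et al., 2026b]. Bansal and Khan also showed that rounding alone cannot give a ratio below 4/3. Round-and-Approx was carried over to a maximization problem, vector multiple knapsack, in [Cohen et al., 2023].

**Our results.** We take the number of bins as the large resource. There is an absolute constant k₀ such that, for k ≥ k₀, a randomized polynomial-time algorithm finds a packing of expected weight at least OPT/1.312 (Theorem 10).

The proof compares many bins with nearly the same layout. A rectangle is hard to round only if, from one bin to the next, it grows in one direction and shrinks in the other. This gives it a sign. Using the signs, we identify *safe* sets, whose removal allows all remaining rectangles to be rounded. Every layout has a random safe set that contains each rectangle with probability at most 2/7. This lowers the cost of rounding from 3/2 to 7/5.

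We also show that a layout which is expensive to round has much of its value in a few rectangles. Bins sampled from the configuration LP then vary in usefulness, and we gain by dissolving the poor ones.

**Applications.** The same method packs any list into at most 1.3328·OPT + O(1) bins in expectation (Theorem 11). This is below the limit of 4/3 for rounding alone. It is also below the ratio 4/3 + ε that would follow directly from the conjecture of Bansal and Khan on guillotine packings; see [Khan and Sharma, 2021].

**Last notes.** Our constants, including k₀ and the degree of the running time, are very large. We claim nothing for k < k₀, and we leave open whether the cost of rounding can be lowered from 7/5 to 4/3.

Section 1 eliminates thin rectangles and introduces tilings. Sections 2 and 3 study safe sets, and Section 4 applies them to rounding. Section 5 gives the algorithm, and Section 6 treats bin packing.

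## 1. Preliminaries

Fix a small ε > 0 with 1/ε integral. A *constant* may depend on ε, whereas O(ε) hides only an absolute factor. A rectangle is *θ-large* if both of its sides are at least θ. For a function y on rectangles, y(B) denotes its sum over B.

### 1.1 Eliminating thin rectangles

The following reduction uses standard tools: linear grouping as in [Kenyon and Rémila, 2000], guessed threshold rectangles as in [Fishkin et al., 2004], and a discretization in the spirit of [Khan and Sharma, 2021].

**Lemma 1.** *There are constants θ > 0 and k₁ and a polynomial-time algorithm that, given L and k, outputs a family of lists of θ-large boxes. The boxes of one list contain packings of disjoint nonempty sublists of L and inherit their weights. If L\* ⊆ L fits into k bins, then some list has a sublist of at least the weight of L\* that fits into (1 + O(ε))k + k₁ bins.*

*Proof.* We use constants δ ≫ ζ ≫ η ≫ θ ≫ μ. Each is the reciprocal of an integer and is sufficiently small in terms of ε and its predecessors. In particular, μ is a function of δ.

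Call a rectangle *medium* if it has a side in (μ, δ]. Start with δ = ε and iterate δ ↦ μ(δ) a total of 1/ε times. For one of these choices, the medium rectangles of L\* have area at most 2εk. We guess this choice; the θ in the statement is the smallest one that occurs. The other rectangles are *big* (both sides exceed δ), *wide* (only the width does), *tall* (only the height does) or *small*.

*Forming the boxes.* Sort the wide rectangles of L by non-increasing width. Split those of L\* into consecutive groups G₁, …, G_r, each of total height between εk and εk + 1, except that the last may be lower. Then r ≤ 1/(εδ) + 1. Guess the first rectangle of each G_j, and let ω_j be its width. *Class j* consists of the wide rectangles of L from this one up to, but excluding, the next guessed one. Treat the tall rectangles symmetrically. The small rectangles form one further class and the medium ones another.

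Measure size by height in the wide classes, by width in the tall classes, and by area otherwise. Sort each class by non-increasing weight per size. Guess the shortest prefix whose size is at least that of L\* in the class. This prefix has at least the weight of L\* in the class, and its size is larger by at most 1.

Stack the prefix of class j greedily into ω_j × η boxes, and do likewise for the tall classes. By Next-Fit-Decreasing-Height [Coffman et al., 1980], the small prefix goes into θ × θ boxes, all but one filled to a fraction 1 − ε. The medium prefix goes into O(εk + 1) unit boxes. Every big rectangle is its own box. There are polynomially many guesses in total.

*Discretizing a bin.* From the packing of L\*, delete the medium and small rectangles and G_r. Shrink each rectangle of G_j to width ω_{j+1}. Do the same for the tall groups.

Consider one bin. Its big and wide rectangles have a constant number of widths, all exceeding δ. Let Σ be the set of nonnegative numbers 1 − s, where s is a possibly empty sum of these widths with repetitions. Then |Σ| is bounded by a constant. For x ∈ [0,1], let t(x) be the least element of Σ that is at least x. Put

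χ(x) = min{(1+ζ)x, t(x)},  ψ(x) = min{ζδ⌈(1+ζ)x/(ζδ)⌉, t(x)}.

For each of these widths a with x + a ≤ 1, we have t(x) ≤ t(x+a) − a. Hence

χ(x) ≤ ψ(x) and ψ(x) + a ≤ χ(x+a).

Move the left side of each big or wide rectangle from x to ψ(x), and that of each tall rectangle from x to χ(x). Delete the tall rectangles whose right side was within ζ of Σ. Their total width is at most 2|Σ|(ζ+μ)/δ ≤ ε.

Every remaining rectangle that occupied [x, x′] now lies within [χ(x), χ(x′)]. Since χ is monotone, the packing is valid. The vertical sides of big and wide rectangles now lie on a constant number of lines. Repeat the construction for the y-coordinates. This gives a grid of constant size.

*Placing the boxes.* Call a grid cell wide if a wide rectangle meets its interior, and define tall cells likewise. A wide rectangle spans the width of every cell it meets, and a tall one spans the height. So no cell is both wide and tall, and no wide or tall cell overlaps a big rectangle.

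Consider a maximal horizontal run of wide cells. A horizontal line through it meets one of a constant number of multisets of shrunken groups. If a multiset occurs over total height λ, reserve ⌊λ/η⌋ rows of the corresponding boxes. The total height lost in the bin is at most ε. Do the same for the tall cells.

The free area of the bin is still at least the area of its deleted small rectangles. At most η⁻² big rectangles and boxes have been placed. Therefore free squares of the θ-grid cover all but 4θη⁻² ≤ ε of the free area.

For j ≥ 2, the prefix of class j has height at most that of G_{j−1} plus 2. The prefix of class 1 has height at most εk + 2. Thus the wide boxes without a reserved place have total height at most O(ε)k plus a constant. The same bound holds for the width of the remaining tall boxes, the area of the remaining small boxes, and the number of unit boxes. Put all of these into extra bins. ∎

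### 1.2 Tilings

A *tiling* is a partition of the unit square into finitely many rectangles, called *tiles*, with the following additional structure.

- Every tile v has a sign σ(v) ∈ {+, −}.
- Two tiles sharing a vertical segment form an *H-contact*. Two tiles sharing a horizontal segment form a *V-contact*.
- At each *cross*, that is, each point where four tiles meet, one diagonal pair is declared an H-contact and the other a V-contact.

H-contacts define left and right neighbours, and V-contacts define upper and lower neighbours. Let W, E, N, S be the sets of tiles on the left, right, top and bottom wall. The corner tiles are nw, ne, sw, se.

An *H-path* moves from each tile to a right neighbour. Two distinct tiles on a common H-path are *H-related*. An *H-chain* is an H-path from W to E. The V-notions are analogous. We freely use the symmetries of the square.

The next lemma is a variant of the ordering argument of [Guibas and Yao, 1980].

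**Lemma 2.** *Draw an arc from every tile to each of its left neighbours. Also orient some V-contacts, so that no horizontal side of a tile carries both an upward and a downward arc. The resulting digraph is acyclic.*

*Proof.* Suppose there is a simple directed cycle. Cut the square into open horizontal bands at all y-coordinates of tile sides. The bands met by the tiles of the cycle are consecutive. In each of them take the leftmost tile of the cycle. Its successor misses the band, so it lies entirely above or entirely below it.

In the top band the successor lies below, and in the bottom band it lies above. Hence there are two adjacent bands, meeting at a height y, with the following property. The upper one has leftmost tile a, whose successor u lies below y. The lower one has leftmost tile b, whose successor v lies above y. In particular a ≠ b.

If a extended below y, then b would lie left of a and end at height y. As v touches b, it would meet the upper band and begin no further right than a. This forces v = a, although v lies above y. By this and the symmetric argument, a and v have their bottom sides at y, and b and u have their top sides at y.

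Suppose u ≠ b and v ≠ a. Then

left(u) ≥ right(b) ≥ left(v) ≥ right(a) ≥ left(u).

So the four tiles form a cross. Both arcs a → u and b → v point to the right, so both diagonals are V-contacts. This is impossible.

By symmetry we may therefore assume u = b. The arcs a → b and b → v cannot both be V-contacts, because they would have opposite orientations on the top side of b. So one of them points to the left, and since a is leftmost this forces v = a. But an H-contact carries only one arc. ∎

Orienting all V-contacts downward, or all upward, gives the following.

**Corollary 3.** *No two tiles are both H-related and V-related.*

## 2. Exchanging

Let X be a set of tiles, thought of as removed. A chain is *live* if it avoids X. A *pivot* is a tile that lies on every live H-chain. Given a pivot x, a tile v is *outer* if, on every live H-chain through v, only pivots lie beyond v as seen from x. In particular, the tiles of W ∪ E are outer.

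We call X **safe** if, up to a symmetry of the square, one of the following holds.

- **(a)** There is no live H-chain.
- **(b)** Every live H-chain lies in N, except possibly for its last tile.
- **(c)** For some pivot x, all tiles on live H-chains that are neither pivots nor outer have the same sign.

Supersets of safe sets are safe.

An assignment of positive widths and heights to the tiles outside X is *feasible* if every live H-chain has total width at most 1 and every live V-chain has total height at most 1. These sizes need not equal the sizes of the tiles in the tiling.

**Lemma 4.** *Let X be safe, and let s, s′ be feasible assignments. Suppose each tile outside X is either* fixed, *with the same size in both, or* moving. *From s to s′, a moving + tile becomes strictly wider and lower, and a moving − tile becomes strictly narrower and taller.*

*If some tile is moving, then the width or the height of some moving tile can be raised, in the assignment where it is smaller, to its value in the other assignment, without losing feasibility.*

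*Proof.* Suppose that every such raise violates a live chain. The other assignment satisfies this chain. Hence every moving tile shares a live H-chain with a moving tile of opposite sign, and likewise a live V-chain. This is already a contradiction in case (a).

In case (b), let t be the leftmost moving tile of N. It is V-related to a moving tile r, and r ∉ N by Corollary 3. So r ends a live H-chain that contains a moving tile of N. That tile is t or lies right of t. Thus t and r are also H-related, a contradiction.

In case (c), a pivot is H-related to every other moving tile, so all pivots are fixed by Corollary 3. After swapping s with s′ and reversing the signs if necessary, all moving + tiles are outer.

Let λ(s) be the largest width of an initial part of a live H-chain, up to and including x. Let ρ(s) be the largest width of a part after x. Any two such parts combine to a live chain, so λ(s) + ρ(s) ≤ 1 and λ(s′) + ρ(s′) ≤ 1. Therefore

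λ(s) + ρ(s′) ≤ 1 or λ(s′) + ρ(s) ≤ 1.  (1)

We claim that the first inequality excludes moving tiles to the right of x.

Let v be a moving + tile to the right of x. Raising its width in s violates a chain. The part of this chain after x then has width greater than 1 − λ(s) ≥ ρ(s′), so it contains a moving − tile. As v is outer, this tile lies between x and v. Thus leftward arcs lead from v to a moving − tile right of x.

Now let v be a moving − tile to the right of x. For each of s and s′, give the tiles on live V-chains vertical positions in [0,1] that respect all V-contacts between them. Such positions exist by feasibility. For a V-contact {u, u′}, say that u *pushes* u′ if the contact is violated when u has its s′-interval and u′ has its s-interval.

In a downward push, both sides involved are lower in s′ than in s. In an upward push, both are higher. So the pushes satisfy the hypothesis of Lemma 2, and a path of pushes never changes direction.

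Give v and all tiles reachable from it by pushes their s′-intervals, and give the other tiles their s-intervals. All contacts are respected. If no moving + tile were reached, no height would be smaller than in s, and the height of v could be raised. Hence pushes lead from v to a moving + tile. It is V-related to v, so by Corollary 3 it also lies right of x.

Alternating the two steps produces a directed cycle, contrary to Lemma 2. This proves the claim.

Symmetrically, the second inequality of (1) excludes moving tiles to the left of x. Once one side has no moving tile, ρ(s) = ρ(s′) or λ(s) = λ(s′), and then both inequalities hold. So no tile is moving, a contradiction. ∎

## 3. Finding safe sets

### 3.1 A random safe set

**Theorem 5.** *Every tiling has a probability distribution on safe sets under which each tile is removed with probability at most 2/7.*

*Proof.* In each case we list safe sets, with repetitions, and choose one uniformly. Each case assumes that no earlier case applies under any symmetry. Let I be the set of tiles outside W ∪ E, and let I⁺, I⁻ be its sign classes.

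**Case 0: a tile lies in both N and S.** It belongs to every H-chain. If it is the only tile, the empty set is safe. Otherwise W, E, I⁺, I⁻ are four disjoint safe sets.

From now on the four corner tiles are distinct.

**Case 1: there is an H-contact {x, r} between N and S with r ∈ I.** The two tiles cover the vertical line through their contact. An H-contact on this line that avoided both would form a cross with two H-diagonals. So every H-chain contains x or r.

Let J^± = I^± ∖ {x, r}. If x ∈ I, the sets W, E, {x} ∪ J⁺, {r} ∪ J⁻ are safe and disjoint. Otherwise assume x ∈ W, put σ = σ(r), and take

E, E, W, {x} ∪ J⁺, {r} ∪ J⁻, (W∖{x}) ∪ J^{−σ}, {r} ∪ J^σ.

The last four are safe by (c), with pivots r, x, x, x. Each tile occurs in at most two of the seven sets.

**Corner sets.** For the remaining cases define

- F(nw,H) = (W∖{nw}) ∪ {tiles outside N ∪ E with a left neighbour in N},
- G^±(nw,H) = (W∖{nw}) ∪ {tiles of sign ± outside E that are H-related to nw}.

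These sets are safe by (b) and (c), respectively. We call W their *base wall* and N their *side wall*. The symmetries give sets F(c,d) and G^±(c,d) for every corner c and direction d ∈ {H,V}.

Since Case 1 does not apply, the only wall tiles in F(c,d) are those of its base wall other than c. So every wall tile, including each corner, lies in exactly two of the eight F-sets.

Call a tile *interior* if it lies on no wall. An interior tile in F(c,d) is d-related to c. By Corollary 3 it lies in at most one F-set per corner. Call it *full* if it lies in four F-sets. For a full tile, either the four directions alternate around the square or, up to symmetry, the tile lies in both F(ne,H) and F(se,H).

**Case 2: the directions alternate for every full tile.** By Corollary 3, choose a direction d₁ in which nw and se are unrelated, and a direction d₂ in which ne and sw are unrelated. Take the following 28 sets:

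- each F-set twice;
- the eight sets G^±(nw,d₁), G^±(se,d₁), G^±(ne,d₂), G^±(sw,d₂);
- if d₁ ≠ d₂, each wall once; if d₁ = d₂, twice each of the two walls that are not base walls of these G-sets.

By the choice of directions, the wall tiles of each chosen G-set lie on its base wall or side wall. For instance, a tile of S that is H-related to nw would make nw and se H-related.

Counting by the three items above, a corner occurs 4 + 2 + 2 times. If d₁ ≠ d₂, each wall is the base wall of one pair G^± and the side wall of one pair. So any other wall tile occurs at most 4 + 3 + 1 times. If d₁ = d₂, its count is at most 4 + 4 + 0 or 4 + 2 + 2.

An interior tile is d₁-related to at most one of nw, se, and d₂-related to at most one of ne, sw. So it lies in at most two G-sets. If it is not full, it occurs at most 6 + 2 times. If it is full, it is related to nw and se in one common direction, which cannot be d₁. The same holds for the other diagonal. By Corollary 3 it then lies in no G-set. Thus every tile occurs at most 8 times in 28.

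**Case 3: a full tile z has right neighbours t ∈ N and t′ ∈ S.** Let ℓ be the vertical line through the right side of z. It is covered by t, z and t′. Let Y and Y′ be the sets of tiles above and below z, respectively, whose right sides lie on ℓ.

The only right neighbour of a tile of Y is t, since any other would create a cross with two H-diagonals. Likewise Y′ leads only to t′. So each H-chain is *upper* (through Y and t), *middle* (through z), or *lower* (through Y′ and t′).

We call the upper side *long* in the following two situations, and define a set J ⊆ I.

- If t ∉ E, put J = {t}.
- If t = ne and z has a left neighbour u ∈ N, put J = Y. By the same argument about crosses, every upper chain passes through u.

In both situations J meets every upper chain. Moreover, when only upper chains are live, condition (c) places no restriction on the signs in J. In the first situation t is a pivot. In the second, u and ne are pivots and the tiles of Y are outer with respect to u.

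Otherwise the upper side is *short*. Then t = ne and, as z is full, z has an upper neighbour in W. The region left of ℓ and above the top of z is then a union of tiles; call their set U. An H-path can leave U only to ne. It can enter U only at a tile h whose lower left corner is the upper left corner of z. Such a tile exists exactly when the upper neighbour in W touches z only at that corner.

Define long, short, J′, U′ and h′ for the lower side in the same way. A tile h or h′ that does not exist is omitted below, and its sign is then arbitrary. Put σ = σ(z).

*Case 3a: both sides are long.* Take W, W, E, E and

J ∪ J′ ∪ (I⁺∖{z}),  J ∪ {z} ∪ (I⁻∖J′),  J′ ∪ {z} ∪ (I⁺∖J).

The last three leave only middle, lower and upper chains, respectively, and are safe by (c). Each tile occurs at most twice.

*Case 3b: the upper side is long and the lower side is short.* Take W, E and the five sets below.

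| Set | Live H-chains |
|---|---|
| (W∖U′) ∪ (I^{−σ(h′)} ∩ U′) | lie in U′ ∪ {se} |
| (E∖{se}) ∪ (I^{−σ}∖J) | end at se, and so avoid J |
| J ∪ {z} ∪ I^σ | are lower |
| J ∪ {se} ∪ (I⁺∖(U′ ∪ {z})) | are middle and avoid U′ |
| (W ∩ U′) ∪ {z, h′} ∪ (I⁻∖(U′ ∪ J)) | are upper and avoid U′ |

All five are safe by (c). Each tile of W ∪ E ∪ J ∪ {z} occurs twice among the seven sets. Every other tile occurs once in rows 2 and 3 together, and at most once in rows 1, 4 and 5 together.

*Case 3c: both sides are short, and h′ does not exist.* Take the following seven sets.

| Set | Live H-chains |
|---|---|
| (W∖U) ∪ (I^{−σ(h)} ∩ U) | lie in U ∪ {ne} |
| (W∖U′) ∪ (I⁺ ∩ U′) | lie in U′ ∪ {se} |
| (W ∩ (U ∪ U′)) ∪ {h} ∪ (I^σ∖(U ∪ U′ ∪ {z})) | are middle and avoid U ∪ U′ |
| {z, ne} ∪ (I^σ ∩ U′) | lie in U′ ∪ {se} |
| {z, se} ∪ (I^σ∖U′) | end at ne and avoid U′ |
| (E∖{ne}) ∪ (I^{−σ}∖U′) | end at ne and avoid U′ |
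| (E∖{se}) ∪ (I^{−σ}∖U) | end at se and avoid U |

All are safe by (c). A tile of I ∩ U occurs once in rows 5 and 6, and at most once in rows 1 and 3. A tile of I ∩ U′ occurs once in rows 4 and 7, and possibly in row 2. Every other tile occurs twice.

*Case 3d: both sides are short, and both h and h′ exist.* Take the following 28 sets:

- F(ne,V), F(se,V) and E, four times each;
- the other six F-sets, twice each;
- the four sets G^±(nw,H)∖Y and G^±(sw,H)∖Y′, where the deletion of Y or Y′ applies only to tiles outside W.

The last four sets are safe. Indeed, every chain from nw ends at ne, so the tiles of Y are outer, and similarly for sw. A tile of W ∪ E occurs 8 times. Any other wall tile occurs at most 2 + 4 + 1 times.

An interior tile outside U ∪ U′ lies in no G-set. There are three possibilities for it.

- It is z, and it occurs 8 times.
- It lies left of z. Then it touches no tile of E, so it lies in neither F(ne,V) nor F(se,V).
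- It lies right of ℓ. Then it has no left neighbour in N ∪ S. Since h and h′ exist, it touches no tile of W. So it lies in no F-set of nw or sw.

In each case it occurs at most 8 times.

Finally, let v be an interior tile of U; the case of U′ is symmetric. It is H-related to ne, so v ∉ F(ne,V). It has no right neighbour in S, so v ∉ F(se,H). If also v ∉ F(se,V), it occurs at most 6 + 1 times.

If v ∈ F(se,V), then the lower right corner of v is the upper right corner of z. So v ∈ Y, and v lies in none of the last four sets. It has no left neighbour in S. It has no lower neighbour in W either. The only candidate would lie diagonally across the upper left corner of z, and the V-diagonal of that cross is the one containing z. Hence v occurs at most 2 + 2 + 4 times. ∎

### 3.2 Expensive safe sets force heavy tiles

The following is a form of the length–width inequality for networks [Duffin, 1962]. The factor 2 accounts for crosses.

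**Lemma 6.** *Let the tiles have prices y_i ≥ 0, and suppose that every safe set has price at least c > 0. Then Σ_i min{y_i, c}² ≥ c²/2.*

*Proof.* Put m_i = min{y_i, c}. Every set meeting all H-chains is safe. By the max-flow min-cut theorem, there is a flow f of value c on H-chains that sends at most m_i through tile i. There is such a flow g on V-chains as well.

By planarity, an H-chain and a V-chain either share a tile or use the two diagonals of a cross. Write f_e and g_e for the flows on the diagonals of a cross e. Then

c² ≤ Σ_i m_i² + Σ_e f_e g_e.

The flows on the contacts leaving tile i sum to at most m_i. Hence Σ f_e² and Σ g_e² are both at most Σ m_i². The Cauchy–Schwarz inequality finishes the proof. ∎

## 4. Rounding

In this section all rectangles are θ-large, so a bin holds at most m = ⌈θ⁻²⌉ of them. Let B be a random packing of one bin, drawn from any distribution with finite support.

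Given γ > 0, choose width thresholds, including 0 and 1, so that each open gap between consecutive thresholds contains the widths of at most γ rectangles of B in expectation. A greedy choice uses at most m/γ + 2 thresholds. Choose height thresholds in the same way. The *γ-rounding* raises each side to the smallest threshold that is not below it.

A nonnegative price function y on the rectangles is *admissible* if every multiset of rectangles whose rounded sizes fit into one bin has price at most 1. In particular, every single price is at most 1.

A packing B is *good* for y if its rectangles can be identified with distinct tiles of some tiling so that y(B∖X) ≤ 1 + ε for every safe set X. The remaining tiles get price zero.

**Lemma 7.** *There is γ > 0, depending only on θ and ε, such that for every distribution and every admissible y, the packing B is good with probability at least 1 − ε/m.*

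*Proof.* *Patterns.* For j ≤ m, the packings of j numbered θ-large rectangles, with variable sizes, form a compact space. For such a packing Π, let Δ be the least positive difference between two x-coordinates or two y-coordinates of sides, including the walls. A packing is *near* Π if all its side coordinates differ from those of Π by less than Δ/(4m). By compactness there is a finite set of *patterns* Π, depending only on θ, such that every packing is near one of them. Fill the empty space of each pattern with dummy tiles.

Let B be near Π. Two rectangles that share a segment in Π are separated in B in the corresponding direction. Two rectangles on a diagonal of a cross are separated in B in at least one direction. At a cross of four real rectangles, the four side contacts imply that at most one diagonal pair has overlapping y-projections in B, and at most one has overlapping x-projections. So we can declare the diagonals at all crosses in such a way that B respects every contact between real rectangles.

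Let X contain all dummy tiles. The sizes in B are then a feasible assignment. We also need a converse:

> (∗) A feasible assignment whose sizes are within Δ/m of those in Π can be packed into one bin.

To see this, separate touching pairs as their contact prescribes. Separate every other pair in a direction in which it has a positive gap in Π. These constraints can be met if the sizes along every directed path of constraints in one direction sum to at most 1. A path that is a chain satisfies this by feasibility. Any other path has total size at most 1 − Δ in Π, and so it satisfies this too.

*Sampling.* Suppose that B fails to be good with probability greater than ε/m. Draw q independent packings conditioned on not being good, where q is a large number depending only on θ and ε. The probability that two different samples have widths in a common gap, or heights in a common gap, is at most 2q²m²γ/ε. Choose γ to make this less than 1, and fix an outcome in which it does not happen. Then:

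> (∗∗) If a ≤ a′ are widths occurring in different samples, the rounded value of a is at most a′. The same holds for heights.

By the pigeonhole principle, pass to a long subsequence with a common pattern and common diagonals, in which corresponding rectangles differ in price by at most ε/m. By Ramsey's theorem, we may also assume that each width and each height is constant or strictly monotone along the sequence.

Give a tile the sign + if its width increases, and the sign − otherwise. Call it *moving* if one of its sides strictly increases and the other strictly decreases.

*Fixing the tiles.* Let X be any safe set of this tiling, and add the dummy tiles to it. Regard the samples as feasible assignments. We shall make the size of each tile outside X the same in all remaining assignments. When a tile is fixed, it receives a *witness*: the corresponding rectangle of some sample, whose rounded size fits into the fixed size.

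The size of a non-moving tile is componentwise monotone. Fix it at its second smallest value in the sequence, and take its smallest occurrence as witness. This is valid by (∗∗). After the first and last assignments are deleted, the remaining ones have only been shrunk, so they stay feasible.

As long as moving tiles remain, apply Lemma 4 to every pair of assignments, in their order in the sequence. Colour the pair by a tile and a direction that the lemma provides. Ramsey's theorem gives a long subsequence of one colour, say the width of tile v.

Let s₁, s₂, s₃ be the three members of this subsequence in which v is widest, in decreasing order of width. They are also the three in which v is lowest. In every member, raise the width of v to its value in s₁. This preserves feasibility, by the choice of colour. Delete s₁ and s₂, and lower the height of v in all other members to its value in s₃. Now v is fixed. By (∗∗), its original rectangle in s₂ is a witness.

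There are at most m such steps, so an assignment survives if q is large enough. All its sizes come from the samples. By (∗), the rounded witnesses fit into one bin, so their total price is at most 1.

Hence y(B∖X) ≤ 1 + ε for every member B of the monotone sequence. As X was arbitrary, these members are good, a contradiction. ∎

**Corollary 8.** *A list of θ-large rectangles that fits into k bins can be rounded up to a constant number of sizes so that it fits into (7/5 + O(ε))k bins plus a constant. The constants depend only on θ and ε.*

*Proof.* Apply Lemma 7 to a uniformly random one of the k bins. By Theorem 5, a good bin has price at most (7/5)(1 + ε). Any bin has price at most m. So every admissible price has total at most (7/5 + O(ε))k. By duality, this bounds the configuration LP of the rounded list. That LP has a constant number of constraints, and we round up a basic solution. ∎

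## 5. Overall algorithm

### 5.1 The cost of a sampled bin

Let y₁, …, y_j be nonnegative prices. Let the items disappear at independent exponential times of rate 1, and let Z_t be the total price still present at time t. Define

Ψ(y) = ∫₀^∞ E[min{1, Z_t}] dt.

The minimum reflects the choice between using a sampled bin, at cost 1, and packing its new rectangles in rounded form. Put **κ = 0.2377**.

**Lemma 9.** *Let a tiling have prices y with total P. Suppose that, for every safe set, the price outside it is at most 1. Then P ≤ 7/5 and Ψ(y) ≤ 1 + κP.*

*Proof.* Theorem 5 gives 5P/7 ≤ 1. Always Ψ(y) ≤ P, so we may assume c = P − 1 > 0. Every safe set has price at least c.

Let Φ(Z) = Z for Z ≤ 1, and Φ(Z) = 1 + ln Z for Z ≥ 1. Then ZΦ′(Z) = min{1, Z}. For 0 ≤ a ≤ Z ≤ P put

D(Z,a) = Φ(Z) − Φ(Z−a) − aΦ′(Z).

The function Φ is concave, and −Φ″ ≥ P⁻² on (1, P]. Therefore

D(Z,a) ≥ a·min{a, (Z−1)⁺}/(2P²).

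When r items of total price Z remain, the expected time to the next disappearance is 1/r. The expected drop of Φ at that moment is min{1,Z}/r plus the expected value of D. Let A_i be the total price of the items that disappear before item i. Summing over all steps gives

Ψ(y) ≤ 1 + ln P − Q/(2P²), where Q = Σ_i y_i E[min{y_i, (c − A_i)⁺}].  (2)

For 0 ≤ a < c, let π_i(a) = Pr[A_i < c − a]. In every order, the items with A_i < c − a have total price at least c − a. So the y-weighted average of π_i(a) is at least (c − a)/P. Swapping two items in the order shows that π_i(a) is non-decreasing in y_i. Hence the same lower bound holds for the weighted average over the items with y_i > a.

With m_i = min{y_i, c}, it follows that

Q = ∫₀^c Σ_{i: y_i > a} y_i π_i(a) da ≥ (c/P) Σ_i m_i²(1 − m_i/(2c)).

The last sum is at least (c²/2)(1 − 1/(2√2)) > 0.32c². If all m_i ≤ c/√2, this follows from Lemma 6. Otherwise a single term suffices, because u²(1 − u/(2c)) increases on [0, c].

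Now (2) gives

(Ψ(y) − 1)/P ≤ (ln P − 0.16(1 − 1/P)³)/P.

The right side increases on [1, 7/5], and its value at 7/5 is less than 0.23768. ∎

Suppose B is good for y. Apply Lemma 9 to the prices y/(1 + ε) on B. Writing y|B for the prices of the rectangles of B, we get

Ψ(y|B) ≤ 1 + ε + κ·y(B) ≤ (1 + ε)(1 + 7κ/5).  (3)

### 5.2 The algorithm

We may assume k ≤ n. Let k′ = (1 + O(ε))k + k₁ be the number of bins from Lemma 1, taken to be an integer, and let T = ⌈ln(m/ε)⌉. We run the following steps on every list produced by Lemma 1 and return the best result. The boxes are now simply called rectangles.

**Algorithm Many-Bins**

1. Put each of the ⌈εk′⌉ heaviest rectangles into an extra bin of its own. Let w₀ be the least of their weights. Discard all rectangles lighter than ε²w₀/m, and round the other weights down to powers of 1 + ε. Denote the resulting weights by w.

2. Solve the configuration LP. It has a variable x_B ≥ 0 for every set B that fits into one bin, including the empty set. It maximizes Σ x_B w(B) subject to Σ x_B = k′ and Σ_{B∋i} x_B ≤ 1 for every rectangle i.

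3. Compute the γ-rounding for the distribution x/k′, with γ from Lemma 7. The *type* of a rectangle is its rounded size together with its weight. A *template* is a multiset of types whose rounded sizes fit into one bin.

4. Give each B an independent Poisson clock of rate x_B, running during [0, T]. Whenever it rings, the rectangles of B that were in no earlier ring form a *candidate*. The *kind* of a candidate is its multiset of types.

5. Try all ways of choosing how many candidates of each kind to keep as bins and how many bins of each template to open, using at most k′ bins in total. Fill the templates by type with rectangles outside the kept candidates. Take the best choice.

6. Of all bins from Steps 1 and 5, output the k heaviest.

Each set B has at most m elements, and the numbers of types, templates and kinds are constant. So the running time is polynomial. Step 4 amounts to drawing a Poisson number of independent sets from x/k′, which can be simulated with negligible error.

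**Theorem 10.** *There is an absolute constant k₀ such that, for a suitable fixed ε and all k ≥ k₀, Algorithm Many-Bins runs in polynomial time and outputs a packing into k bins, without rotations, of expected weight at least OPT/1.312.*

*Proof.* Consider a list whose optimum OPT′ for k′ bins is at least OPT. Lemma 1 provides one. We have w₀ ≤ OPT′/(εk′). Let LP be the value in Step 2. Then LP plus the weight packed in Step 1 is at least (1 − 2ε)OPT′.

*Concentration.* Let N_K be the number of candidates of kind K, and let ν_K be its expectation. Inserting one ring adds one candidate and changes at most m others. We use the Poincaré inequality for Poisson processes [Last and Penrose, 2017]. It implies that a function which changes by at most b when a point is inserted has variance at most b² times the expected number of points. So Var N_K ≤ (m+1)²Tk′, and

E Σ_K |N_K − ν_K| = O_ε(√k′).  (4)

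*An auxiliary program.* Write K_τ and C_τ for the multiplicity of type τ in a kind K and in a template C. Let V be the maximum of Σ_τ w_τ g_τ over nonnegative g, ξ, λ subject to

g_τ ≤ Σ_K ν_K K_τ,  g_τ ≤ Σ_K ξ_K K_τ + Σ_C λ_C C_τ,

ξ_K ≤ ν_K,  Σ_K ξ_K + Σ_C λ_C ≤ k′.

Fix an optimal solution. One of the choices in Step 5 keeps min{⌊ξ_K⌋, N_K} candidates of kind K and opens ⌊λ_C⌋ bins of template C. By (4), it falls short of g by O_ε(√k′) rectangles in expectation. So Step 5 packs expected weight at least V − O_ε(√k′)·w₀.

By LP duality there are prices 0 ≤ y_τ ≤ w_τ and a number β ≥ 0, with y(C) ≤ β for every template C, such that

V = βk′ + Σ_K ν_K f(K), where f(K) = w(K) − min{β, y(K)}.  (5)

We have 0 ≤ f ≤ w, so βk′ ≤ V. Assume β > 0, so that y/β is admissible. If β = 0, then y = 0, and the estimates below hold with the terms involving Ψ omitted.

*Estimating the dual value.* Let B_t be the set of rectangles of B that were in no ring before time t. The clocks have independent increments, so

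Σ_K ν_K f(K) = Σ_B x_B ∫₀^T E f(B_t) dt.

Note that f(B_t) = (w − y)(B_t) + (y(B_t) − β)⁺. We make two changes, neither of which increases its expectation.

First, give each rectangle a private clock that raises its total rate to 1. This only shrinks B_t.

Second, replace each shared clock by independent copies, one for each of its rectangles. Given all other clocks, this changes a term (Σ y_i)·ι of y(B_t) into Σ y_i ι_i, where the ι_i are independent copies of the indicator ι. The new term is a convex combination of copies of the old one, so Jensen's inequality applies.

We are now in the independent model of Section 5.1. The times after T contribute at most e^{−T}w(B) ≤ εw(B) there. Hence

∫₀^T E f(B_t) dt ≥ (1 − ε)w(B) − β·Ψ((y/β)|B).

For good B, the subtracted term is at most (1 + ε)β + κw(B), by (3). For any other B it is at most mβ, and by Lemma 7 these sets have total x-value at most εk′/m. Substituting in (5) gives

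V ≥ (1 − κ − ε)·LP − 2εβk′ ≥ (1 − κ − ε)·LP − 2εV.

Thus Steps 1 and 5 together pack expected weight at least (1 − κ − O(ε) − O_ε(1/√k′))·OPT′. Step 6 keeps at least a fraction k/(k′ + ⌈εk′⌉) of it. Since 1/(1 − κ) < 1.3119, the theorem follows by fixing ε small and then k₀ large. ∎

## 6. Packing all rectangles

Here OPT denotes the least number of bins that hold all of L. Give every rectangle weight 1. Apply Lemma 1 for every k ≤ n, and retain the lists whose boxes contain all of L. One of them fits into (1 + O(ε))OPT + k₁ bins. We run the following steps on each retained list and return the best result.

**Algorithm All-Rectangles**

1. Minimize k′ = Σ x_B subject to x ≥ 0 and Σ_{B∋i} x_B = 1 for every rectangle i.

2. Perform Steps 3 and 4 of Many-Bins, with types determined by the rounded sizes alone.

3. Try all numbers, from 0 to n, of kept candidates of each kind and of opened bins of each template. Give every rectangle that remains unpacked its own bin. Take the choice with the fewest bins.

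**Theorem 11.** *For a suitable fixed ε, Algorithm All-Rectangles runs in polynomial time and packs any list of rectangles, without rotations, into at most 1.3328·OPT + O(1) bins in expectation.*

*Proof.* Consider the list for which k′ ≤ (1 + O(ε))OPT + k₁. It has at most mk′ rectangles. In expectation, at most e^{−T}mk′ ≤ εk′ of them belong to no candidate.

Let V be the minimum of Σ ξ_K + Σ λ_C subject to 0 ≤ ξ_K ≤ ν_K, λ_C ≥ 0 and

Σ_K ξ_K K_τ + Σ_C λ_C C_τ ≥ Σ_K ν_K K_τ for every type τ.

By (4) and the rounding used in the previous proof, the algorithm needs at most V + εk′ + O_ε(√k′) bins in expectation.

By LP duality, there is an admissible y with

V = Σ_K ν_K min{1, y(K)} = Σ_B x_B ∫₀^T E[min{1, y(B_t)}] dt.

Every rectangle has total rate 1, and min{1, ·} is concave. Splitting the clocks as before therefore gives V ≤ Σ_B x_B Ψ(y|B).

We bound the good sets by (3). The others have Ψ ≤ m and total x-value at most εk′/m. Hence

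V ≤ ((1 + ε)(1 + 7κ/5) + ε)k′.

The term O_ε(√k′) is at most εk′ plus a constant. As 1 + 7κ/5 = 1.33278, a small enough ε gives the claim. ∎
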